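# Tight Finite-Confidence Guarantees for Best Policy Identification along a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Best Policy Identification (BPI) in a discounted Markov decision process (MDP) observed along one trajectory. The characteristic time describes the sample complexity as the error level $\delta$ vanishes, but at a fixed $\delta$ the known upper and lower bounds are far apart. We close this gap up to polylogarithmic factors, for every $\delta\le1/10$ and every finite class $\mathcal M$ of communicating MDPs with $S$ states and unique optimal policies. We add *delivery constraints*, a stochastic form of subtour elimination, to the usual lower-bound program. The resulting linear program gives the optimal sample complexity of each instance within a factor $O(\log^6S\,\log^2|\mathcal M|)$. Programs of the same kind determine, within that factor, which sample complexities one algorithm can have on all instances at once, and an algorithm based on polynomial-size convex programs attains them. We also treat infinite classes, and identify the controlled cover time as the cost of connectivity for non-degenerate tabular instances.

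## 1 Introduction

In BPI a learner steers an unknown MDP and tries to stop early with a policy that is optimal with probability $1-\delta$. The online problem has no simulator and no reset, so the learner pays for travel as well as for information.

Al Marjani, Garivier and Proutiere [1] showed that at least $(1-o(1))T(M)\log(1/\delta)$ samples are needed as $\delta\to0$, where the characteristic time $T(M)$ is an optimum over stationary flows. They also introduced Navigate-and-Stop (NaS). Lazzaro, Russo and Pacchiano [2] proved the first bound for NaS at fixed $\delta$. Its additional terms involve connectivity, mixing, the smallest optimal weight and the sharpness of the allocation objective. They leave open which terms are necessary, and ask for tight non-asymptotic lower bounds.

Flow conservation cannot supply such bounds, because a flow may circulate in several distant regions without paying to move between them. Adding the diameter still leaves an error of order $S$ as a multiplicative factor (Proposition 2). This leads to the question we study:

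*What is the optimal sample complexity of online BPI at a given confidence level?*

**Contributions.** Write $\chi=C\log^6(2S)\log^2(2|\mathcal M|)$. Throughout, $c,C>0$ are universal constants.

**1.** We define a program $T_\delta(M)$ that lower bounds the sample complexity for every model class. For finite classes it is a linear program, and the optimal sample complexity at $M$ satisfies
$$T_\delta(M)\le \mathrm{OPT}_\delta(M)\le\chi\,T_\delta(M).$$

**2.** For finite classes we characterize, within $O(\chi)$, all functions $M\mapsto B(M)$ that can bound the sample complexity of a single algorithm. Our algorithm attains each of them within that factor. In particular, it is nearly minimax optimal for every finite class.

**3.** We extend the bounds to parametric classes. For tabular instances with bounded likelihood ratios in which every state-action pair matters, we show that $\mathrm{OPT}_\delta(M)=\tilde\Theta\big(T(M)\log(1/\delta)+\mathrm{Cov}(M)\big)$ once $\log(1/\delta)\ge S^2A$. Here $A$ is the number of actions and $\mathrm{Cov}(M)$ is the optimal cover time.

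**4.** Our main tool is a rounding theorem. Every visitation budget is respected by a single history-dependent policy that hits, with probability $1/\mathrm{polylog}(S)$, each set that some policy within the budget hits with constant probability.

## 2 Problem Setting

**Markov Decision Processes.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and $\mathcal Z=\mathcal S\times\mathcal A$. As in [2], the discount $\gamma$ and the deterministic rewards are known, so we identify an MDP with its kernel $M(v|z)$. It lies in a known class $\mathcal M$, whose members have unique optimal policies $\pi^\star(M)$. Let $\mathrm{Alt}(\pi)=\{Q\in\mathcal M:\pi^\star(Q)\ne\pi\}$ and $\mathrm{Alt}(M)=\mathrm{Alt}(\pi^\star(M))$.

For $x\in\mathbb R_+^{\mathcal Z}$ write $|x|=\sum_zx(z)$, $x(v)=\sum_ax(v,a)$ and $(xP)(v)=\sum_zx(z)P(v|z)$. Let $\Omega(M)$ be the set of $\omega\ge0$ with $|\omega|=1$ and $\omega(v)=(\omega M)(v)$ for all $v$. With $\mathrm{KL}_{M|Q}$ the vector of row divergences,
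$$T(M)^{-1}=\max_{\omega\in\Omega(M)}\ \inf_{Q\in\mathrm{Alt}(M),\,M\ll Q}\langle\omega,\mathrm{KL}_{M|Q}\rangle .$$

**Best Policy Identification with Fixed Confidence.** An algorithm chooses actions, stops at a time $\tau$ and outputs $\hat\pi$. It is *$\delta$-PC* if $\mathbb P_{M,s}(\tau<\infty,\hat\pi=\pi^\star(M))\ge1-\delta$ for all $M\in\mathcal M$ and all initial states $s$. Its sample complexity is $\bar\tau(M)=\max_s\mathbb E_{M,s}[\tau]$. For nonempty $\mathcal N\subseteq\mathcal M$ let
$$\mathrm{OPT}_\delta(\mathcal N)=\inf_{\delta\text{-PC algorithms}}\ \sup_{M\in\mathcal N}\bar\tau(M).$$
Thus $\mathrm{OPT}_\delta(M):=\mathrm{OPT}_\delta(\{M\})$ is the best possible instance-dependent lower bound, and $\mathrm{OPT}_\delta(\mathcal M)$ is the minimax complexity. We fix $\delta\le1/10$ and put
$$L_\delta=\log(1/\delta),\qquad\alpha_\delta=1/L_\delta,\qquad\theta=1/64 .$$

**Runs.** A *run* in a kernel $P$ is a randomized, history-dependent rule for choosing actions from a given state, with a stopping time $\tau$ of finite mean. We write $z_t=(s_t,a_t)$. The *occupancy* of the run is the vector of expected numbers of plays of each pair.

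### 2.1 Sample Complexity Lower Bounds

The occupancy $x$ of a $\delta$-PC algorithm, started at $s$ in $P=M$, obeys three families of constraints. The first two are from [1].

**(i) Information constraints.** For all $Q\in\mathrm{Alt}(M)$ with $M\ll Q$, we have $\langle x,\mathrm{KL}_{M|Q}\rangle\ge\mathrm{kl}(\delta,1-\delta)$.

**(ii) Navigation constraints.** The vector $x$ lies in
$$\mathcal X(P,s)=\{x\ge0:\ x(v)\le\mathbf 1\{v=s\}+(xP)(v)\ \ \forall v\}.$$

**(iii) Delivery constraints.** Given $k\in[0,1]^{\mathcal Z}$, imagine that each play of $z$ independently sets off an *alarm* with probability $k(z)$. Let $\Pi_t(k)=\prod_{i<t}(1-k(z_i))$. A run sets off at least one alarm with probability
$$\mathsf p(k)=\mathbb E[1-\Pi_\tau(k)]=\mathbb E\sum_{t<\tau}k(z_t)\Pi_t(k).\tag{1}$$
Define
$$\Phi_{P,s}(x,k)=\max\Big\{\langle f,k\rangle:\ 0\le f\le x,\ \ f(v)\le\mathbf 1\{v=s\}+\sum_zf(z)(1-k(z))P(v|z)\ \ \forall v\Big\}.$$
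If a run has occupancy at most $x$, its occupancy up to the first alarm is a feasible $f$. Hence
$$\mathsf p(k)\le\Phi_{P,s}(x,k).\tag{2}$$
We use the alarm rates
$$k_\alpha^{P,Q}(z)=1-\sum_vP(v|z)^{1-\alpha}Q(v|z)^\alpha .$$
For $\alpha=1/2$ this is the squared Hellinger distance. For $\alpha=\alpha_\delta$ it is a truncated form of $\mathrm{KL}_{P|Q}(z)/L_\delta$. The delivery constraints are
$$\Phi_{M,s}\big(x,k^{M,Q}_{\alpha_\delta}\big)\ge\theta\qquad\forall Q\in\mathrm{Alt}(M).$$
They require the evidence against each $Q$ to be reachable from $s$ inside the budget $x$.

Let $T_\delta(M,s)$ be the infimum of $|x|$ under (i)–(iii), and $T_\delta(M)=\max_sT_\delta(M,s)$. For finite $\mathcal M$, each $T_\delta(M,s)$ is a linear program with $O(SA|\mathcal M|)$ variables.

**Theorem 1 (Instance lower bound).** *Every $\delta$-PC algorithm satisfies $\mathbb E_{M,s}[\tau]\ge T_\delta(M,s)$ for all $M$ and $s$.*

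Constraints (i) and (ii) already give the asymptotic bound of [1]. The next result shows what they miss.

**Proposition 2.** *For all $n,D\ge2$ there are instances $M,M'$, in two finite classes on the same $2n+1$ states and the same actions, with $T(M)=T(M')=\Theta(n)$ and diameters $D+O(1)$, such that*
$$T_\delta(M)\ge nD/64,\qquad \mathrm{OPT}_\delta(M')\le C\big(D+n\log(n/\delta)\big).$$
*In both instances, (i) and (ii) have a solution with $|x|\le CnL_\delta$.*

An algorithm that is fast on a whole set $\mathcal N$ must also discover which allocation to use. For a kernel $P$ and a set of models $\mathcal K$, let
$$\mathrm{LP}_\alpha(P,s,\mathcal K)=\inf\big\{|x|:\ x\in\mathcal X(P,s),\ \ \Phi_{P,s}(x,k_\alpha^{P,Q})\ge\theta\ \ \forall Q\in\mathcal K\big\},$$
$$\Gamma_\delta(P,s,\mathcal N)=\min\Big\{\mathrm{LP}_{1/2}(P,s,\mathcal N),\ \min_\pi\mathrm{LP}_{\alpha_\delta}(P,s,\mathrm{Alt}(\pi))\Big\}.\tag{3}$$
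When the data look like $P$, the first option *refutes* all of $\mathcal N$ at constant confidence. The second *certifies* $\pi$ at level $\delta$.

A *hybrid* of $\mathcal N$ is a kernel each of whose rows is the corresponding row of some member of $\mathcal N$. Let $\Gamma_\delta(\mathcal N)$ be the supremum of (3) over hybrids $P$ and states $s$, with $\Gamma_\delta(\emptyset)=0$. It is monotone in $\mathcal N$, and $\Gamma_\delta(\{M\})\le T_\delta(M)$.

**Theorem 3 (Lower bound for a set of instances).** *For every nonempty $\mathcal N\subseteq\mathcal M$, $\ \mathrm{OPT}_\delta(\mathcal N)\ge\Gamma_\delta(\mathcal N)/10$.*

### 2.2 Assumptions

**Assumption 1.** Every $M\in\mathcal M$ is communicating and has a unique optimal policy, and these policies are not all equal.

The last condition excludes the trivial problem. It gives every program in (3) at least one delivery constraint, so its value is at least $\theta$. Outside Section 4.3 we need no bound on likelihood ratios, and we never need aperiodicity.

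## 3 Refute-or-Certify Algorithm

Let $\mathcal M$ be finite. Refute-or-Certify (RoC) takes a target profile $B:\mathcal M\to(0,\infty)$ and a number $N\ge|\mathcal M|$, by default $N=|\mathcal M|$. Let $\rho=c/\log^6(2S)$ be as in Theorem 4 below. For a sufficiently large $C$, set $m=\lceil C\rho^{-1}\log N\rceil$ and $m'=\lceil C\log N\rceil$.

> **Algorithm 1 (RoC).** Stage $i$ uses $\mathcal N_i=\{M:B(M)\le2^i\}$. Start from the least integer $i$ with $\mathcal N_i\neq\emptyset$. Each stage has $m'$ epochs, and each epoch does the following.
>
> 1. Compute the median kernel $P$ of $\mathcal N_i$.
> 2. For every state $s$, find $x_s$ attaining $\Gamma_\delta(P,s,\mathcal N_i)$.
> 3. Execute $m$ consecutive runs. Each is the run of Theorem 4 for $(P,s,x_s)$, where $s$ is the current state.
> 4. Check the stopping rule.

**Estimates of the MDP.** Give $Q\in\mathcal N_i$ a weight $w(Q)$ proportional to the fourth root of its likelihood on the data of the current stage. Use uniform weights if all these likelihoods vanish. Let $h_z(Q,Q')=\sqrt{k^{Q,Q'}_{1/2}(z)}$, a pseudometric. Let $r_z(Q)$ be the least radius of a closed $h_z$-ball around $Q$ with weight greater than $1/2$. Row $z$ of the *median kernel* is row $z$ of a minimizer of $r_z$ over $\mathcal N_i$. This kernel is a hybrid.

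**Sampling rule.** Step 3 is cut after $\lfloor20m\max_s|x_s|\rfloor$ steps in total. It also ends at any transition that is impossible under $P$. There is no forced exploration.

**Stopping rule.** Stop and output $\pi^\star(\hat M)$ if some $\hat M\in\mathcal M$ has, on all the data so far, a positive likelihood that is at least $N/\delta$ times that of every $Q\in\mathrm{Alt}(\hat M)$.

## 4 Non-Asymptotic Upper Bounds

### 4.1 Rounding an Allocation to a Run

NaS converts an allocation $x$ into the Markov policy $x(v,a)/x(v)$. Over a finite time this can be wasteful. In a corridor of length $S$, let $x$ be the occupancy of walking to the far end and back. Its Markov policy is a simple random walk, which reaches the far end before returning with probability about $1/S$. Memory removes almost all of this loss, for all targets at once.

**Theorem 4 (Universal run).** *For every kernel $P$, state $s$ and $x\in\mathcal X(P,s)$, there is a run from $s$ with occupancy at most $x$ such that, for every $k\in[0,1]^{\mathcal Z}$,*
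$$\Phi_{P,s}(x,k)\ge\theta\quad\Longrightarrow\quad\mathsf p(k)\ge\rho:=c/\log^6(2S).$$
*It is computed by solving $\mathrm{poly}(S,A)$ entropy maximization problems over polyhedra.*

### 4.2 Finite Classes

Call $B$ *admissible* if $\Gamma_\delta(\{M:B(M)\le b\})\le b$ for every $b>0$.

**Theorem 5 (Achievable sample complexities).** *Let $\mathcal M$ be finite and satisfy Assumption 1.*

*(a) For every $\delta$-PC algorithm with finite sample complexities, $10\bar\tau$ is admissible.*

*(b) For every admissible $B$, RoC is $\delta$-PC and satisfies $\bar\tau(M)\le\chi B(M)$ for all $M\in\mathcal M$.*

**Corollary 6.** *Under the same conditions, for all $M\in\mathcal M$ and nonempty $\mathcal N\subseteq\mathcal M$,*
$$T_\delta(M)\le\mathrm{OPT}_\delta(M)\le\chi T_\delta(M),\qquad\tfrac1{10}\Gamma_\delta(\mathcal N)\le\mathrm{OPT}_\delta(\mathcal N)\le\chi\Gamma_\delta(\mathcal N).$$

Given only the sample complexities of a competing algorithm, RoC therefore matches it on every instance within $10\chi$. This factor does not depend on $\delta$, $A$, $\gamma$, the diameter, mixing or sharpness. For a constant profile, RoC does not depend on the constant, so it is nearly minimax optimal without knowing $\Gamma_\delta(\mathcal M)$. Each epoch solves $\mathrm{poly}(S,A,|\mathcal M|)$ convex programs of polynomial size, which we treat as solved exactly.

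### 4.3 Infinite Classes

Say that $\mathcal M$ has *dimension* $d\ge1$ if, for every integer $H\ge2$, it splits into at most $H^d$ cells such that $P\le(1+1/H)Q$ entrywise for any $P,Q$ in one cell. For example, suppose the kernels share a support and their log-probabilities are $G$-Lipschitz in a parameter in $([0,1]^p,\|\cdot\|_\infty)$. Then $d=O(p\log(2+G))$.

**Theorem 7 (Parametric classes).** *Under Assumption 1, if $\mathcal M$ has dimension $d$, then for every nonempty $\mathcal N\subseteq\mathcal M$, with $\Gamma=\Gamma_\delta(\mathcal N)$,*
$$\Gamma/10\le\mathrm{OPT}_\delta(\mathcal N)\le Cd^2\log^6(2S)\log^2\!\big(dS(2+\Gamma)\big)\,\Gamma .$$

Tabular classes have large dimension, and there we use a different argument. Call $z$ *pivotal* at $M$ if some $Q\in\mathrm{Alt}(M)$ differs from $M$ only in row $z$. Assumption 3 of [2] serves to construct alternatives of this kind. Let $\mathrm{Cov}(M)$ be the least expected time needed to play every pair at least once, from the worst initial state.

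**Theorem 8 (Tabular classes).** *Under Assumption 1, suppose that $P\le LQ$ entrywise for all $P,Q\in\mathcal M$, and that every pair is pivotal at $M$. Then*
$$c\Big[T(M)L_\delta+\frac{\mathrm{Cov}(M)}{\log(2SA)}\Big]\le\mathrm{OPT}_\delta(M)\le C\log^7(2SA)\Big[\log(eL)\,T(M)(L_\delta+S^2A)+\mathrm{Cov}(M)\Big].$$

For such instances, connectivity enters the best possible lower bound through the cover time. Mixing, sharpness and the smallest optimal weight contribute no further term.

## 5 Related Work & Discussion

The closest BPI results are [1, 2], which build on Track-and-Stop [3]. Sethi et al. [4] prove a non-asymptotic lower bound for passive Markov data and match it as $\delta\to0$. Kone and Jamieson [5] obtain asymptotic optimality in episodic MDPs. Wang [6] proves worst-case single-trajectory bounds for average reward. The complexity measures of [7, 8] cover general model classes, but treat reinforcement learning through episodes with resets. We know of no earlier matching instance-dependent bounds at fixed confidence for general classes along one trajectory.

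Gupta, Nagarajan and Ravi [9] give a polylogarithmic approximation for identifying a hypothesis from noiseless observations while moving in a known symmetric metric. Rohwedder and Zenklusen [10] approximate submodular MDPs of horizon $H$ within $O(\log H)$ in quasi-polynomial time. Their policy is built for one objective, whereas the run of Theorem 4 serves all alarm rates at once.

Several ingredients come from earlier work. Delivery constraints adapt the flow form of subtour elimination and of the group Steiner relaxation [11]. Planning against a majority model appears in [9, 12], and reference models are central to [7]. Lemma 9 is in the spirit of Hellinger-process inequalities [13]. In Theorem 4, the use of scales is inspired by tree embeddings, and the passage from prices to congestion follows Räcke [14]. Lemma 11 is a controlled analogue of the entropy inequality for random walks in [15]. Comparing a non-reversible chain with its symmetric energy is classical; see [16].

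Our results have limits. The logarithmic factors are large, and unlike the bound of [2], our upper bounds do not give the exact constant $T(M)$ as $\delta\to0$. They match the lower bounds for the worst initial state. Theorem 8 concerns the optimum at one instance, so its algorithm is correct on all of $\mathcal M$ but tuned to $M$. An analogue of Theorem 5 for the full tabular class with only logarithmic losses remains open.

# Appendix

## A Proofs of the Lower Bounds

We extend every rule to all histories, so that it can be executed in any kernel.

**Lemma 9.** *Fix kernels $P,Q$, a run in $P$, $\alpha\in(0,1/2]$ and $k=k_\alpha^{P,Q}$. Let $\Lambda_t$ be the likelihood ratio of $Q$ to $P$ after $t$ steps. Let $E\subseteq\{\tau<\infty\}$ be an event determined by the run.*

*(a) $\mathbb E_P[\Lambda_\tau^\alpha/\Pi_\tau(k)]\le1$, where $0/0=0$.*

*(b) If $\alpha=1/2$ and $\mathbb P_P(E)\ge\mathbb P_Q(E)$, then $4\mathsf p(k)\ge\big(\sqrt{\mathbb P_P(E)}-\sqrt{\mathbb P_Q(E)}\big)^2$.*

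*(c) If $\alpha=\alpha_\delta$, $\mathbb P_P(E)\ge1/2$ and $\mathbb P_Q(E)\le\delta$, then $\mathsf p(k)\ge\theta$.*

*Proof.* Given $z_t$, the next one-step likelihood ratio $r$ satisfies $\mathbb Er\le1$ and $\mathbb Er^\alpha=1-k(z_t)$. So $\Lambda_t=0$ whenever $\Pi_t=0$, and $\Lambda_t^\alpha/\Pi_t$ is a nonnegative supermartingale. This gives (a).

Let $\phi(r)=1-r^\alpha+\alpha(r-1)\ge0$ and $\psi(r)=\phi(\min(r,1))$. The function $\psi$ is convex, non-increasing and at most $1$. For $\lambda\le1$,
$$\psi(\lambda r)\le\phi(\lambda r)=\psi(\lambda)+\lambda^\alpha\phi(r)+\alpha(\lambda^\alpha-\lambda)(1-r).$$
For $\lambda>1$ we have $\psi(\lambda r)\le\phi(r)$. Since $\mathbb E\phi(r)=k(z_t)-\alpha(1-\mathbb Er)$, both cases give $\mathbb E\psi(\lambda r)\le\psi(\lambda)+k(z_t)$.

Hence $\Pi_t(1+\psi(\Lambda_t))$ is a supermartingale, and $\mathbb E[\Pi_\tau\psi(\Lambda_\tau)]\le\mathsf p(k)$. Using $\psi\le1$, then Jensen's inequality with $\mathbb E_P[\Lambda_\tau\mathbf 1_E]\le\mathbb P_Q(E)$, we get
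$$2\mathsf p(k)\ge\mathbb E\psi(\Lambda_\tau)\ge\mathbb P_P(E)\,\psi\big(\mathbb P_Q(E)/\mathbb P_P(E)\big).$$
For $\alpha=1/2$ we have $\phi(r)=(1-\sqrt r)^2/2$, which gives (b). For (c), $\alpha_\delta\le0.435$, so $\psi(2\delta)\ge1-\alpha_\delta-2^{\alpha_\delta}/e\ge1/16$. ∎

**Proof of Theorem 1.** We may assume $\mathbb E_{M,s}[\tau]<\infty$. The occupancy satisfies (i) by the change-of-measure inequality of [1], and (ii) by counting arrivals. It satisfies (iii) by (2) and Lemma 9(c), with $E=\{\tau<\infty,\hat\pi=\pi^\star(M)\}$. ∎

**Proof of Theorem 3.** Suppose $\bar\tau\le b$ on $\mathcal N$. Execute the algorithm from $s$ in a hybrid $P$, and cut it after $\lfloor10b\rfloor$ steps. Its occupancy $x\in\mathcal X(P,s)$ has $|x|\le10b$. Let $E_\pi$ be the event that it has output $\pi$ by then.

If $\mathbb P_P(E_\pi)\ge1/2$ for some $\pi$, then Lemma 9(c) and (2) make $x$ feasible for $\mathrm{LP}_{\alpha_\delta}(P,s,\mathrm{Alt}(\pi))$.

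Otherwise fix $Q\in\mathcal N$. The complement of $E_{\pi^\star(Q)}$ has probability at least $1/2$ under $P$. By Markov's inequality it has probability at most $\delta+1/10\le1/5$ under $Q$. Since $(\sqrt{1/2}-\sqrt{1/5})^2/4>\theta$, Lemma 9(b) and (2) make $x$ feasible for $\mathrm{LP}_{1/2}(P,s,\mathcal N)$. ∎

**Proof of Proposition 2.** The states are $0$ and $i,i^+$ for $1\le i\le n$.

- At $0$, action $i$ moves to $i$ with probability $1/D$ and otherwise stays.
- At $i$, *back* moves to $0$. The actions *probe* and *wait* move to $i^+$ with probabilities $p_i$ and $1/2$, and otherwise stay.
- At $i^+$, one action pays $1$ and moves to $i$.

Unlisted actions are self-loops. Probe, wait and action $1$ at state $0$ pay $0$. All remaining pairs pay $-2/(1-\gamma)$ and are never optimal. In $M$ all $p_i=1/3$. The class also contains, for each $i$, the model $Q_i$ in which $p_i$ alone is changed to $2/3$. This changes the optimal action at $i$.

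A flow that only circulates through the probes satisfies (i) and (ii) with mass $O(nL_\delta)$, and such flows attain $T(M)=\Theta(n)$. For $s=0$ and $k=k_{\alpha_\delta}^{M,Q_i}$, summing the constraints of $\Phi$ over $\{i,i^+\}$ gives $\Phi\le x(0,i)/D$. Thus $T_\delta(M)\ge nD\theta$.

For the class of $M'$, make the moves $0\to i$ deterministic for $i\ge2$. The characteristic time is unchanged. Visiting each $i$ and probing $C\log(n/\delta)$ times is $\delta$-PC by Hoeffding's inequality, and has the stated cost. ∎

## B Proof of Theorem 4

### B.1 Overview of proof

We close $x$ into a circulation and build *shortcuts*, which are runs that spread their endpoint as widely as a given price allows. We place shortcuts at $O(\log S)$ scales, so that any function that changes along a run within budget $x$ has large energy across the shortcuts. Chaining the shortcuts gives a Markov chain, and the energy bound forces it to set off alarms.

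### B.2 Preliminaries

**Lemma 10.** *If $y\ge0$ and $\mu(v):=\mathbf 1\{v=u\}+(yP)(v)-y(v)\ge0$ for all $v$, then a memoryless run from $u$ has occupancy at most $y$ and endpoint law $\mu$.*

*Proof.* At $v$, play $a$ with probability $y(v,a)/(y(v)+\mu(v))$, where $0/0=0$, and otherwise stop. The expected numbers of arrivals form the least nonnegative solution of a linear system, which $y(\cdot)+\mu$ also solves. So the occupancy is at most $y$, and the run ends almost surely. Its endpoint law is at most $\mu$, and both have mass one. ∎

Add a state $o$ with one action, leading to $s$, and set $x(o)=1$. At each original state $v$ add an action $\star$ leading to $o$, and let $x(v,\star)$ be the slack in the constraint defining $\mathcal X(P,s)$. The slacks sum to one. In the enlarged MDP,
$$x(v)=(xP)(v)\quad\text{for all }v.\tag{4}$$
Delete all pairs and states with zero $x$-mass. By (4), the remaining pairs lead only to remaining states. Call the state set $V$, and let $n=|V|\le S+1$. All runs below are in this MDP, and alarm rates are zero on the new pairs.

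Let $J$ be the least positive integer with $2^{-J}n^3(24J)^2\le\theta/2$, so $J=O(\log 2S)$. Put
$$\varepsilon=\frac1{24J},\qquad b_j=2^{-j}n^3\varepsilon^{-2},\qquad K=1+9J\varepsilon^{-2}\log n .$$

### B.3 Maximum-entropy shortcuts

Fix prices $\ell(z)>0$ with $\langle\ell,x\rangle=1$.

**Lemma 11.** *For every $\beta>0$ there are a vector $d\ge0$ with $\langle x,d\rangle=\beta$ and, for each $u$, a memoryless run from $u$ with expected price at most $(\log n)/\beta$ and endpoint law $\mu_u$, such that the following holds. Every run from $u$, with occupancy $y$ and endpoint $v$, satisfies*
$$\mathbb E\,\mathrm{KL}(\mu_v\|\mu_u)\le\langle y,d\rangle .$$

*Proof.* Let $F(u)$ be the maximum of $\mathrm H(\mu)-\beta\langle\ell,y\rangle$ over the pairs $(y,\mu)$ of Lemma 10, where $\mathrm H$ is entropy. It is attained, say at $(y_u,\mu_u)$, because $\ell>0$. Taking $y=0$ shows $F(u)\ge0$, so $\beta\langle\ell,y_u\rangle\le\log n$. Lemma 10 supplies the run.

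The feasible set is convex, so the derivative at $(y_u,\mu_u)$ toward any feasible $(y',\mu')$ is nonpositive. This forces $\mu'\ll\mu_u$ and gives
$$-\langle\mu',\log\mu_u\rangle-\beta\langle\ell,y'\rangle\le F(u).$$
Apply this to the feasible pair $y'=y+\mathbb E\,y_v$, $\mu'=\mathbb E\,\mu_v$. We obtain
$$\mathbb E\,\mathrm{KL}(\mu_v\|\mu_u)\le\beta\langle\ell,y\rangle+F(u)-\mathbb EF(v)=\langle y,d\rangle,$$
where $d(u,a)=\beta\ell(u,a)+F(u)-\sum_vP(v|u,a)F(v)$. One-step runs show that $d\ge0$, and (4) gives $\langle x,d\rangle=\beta$. ∎

### B.4 Systems of shortcuts

A *system* is a finite family of runs $R$, called shortcuts, with rates $\lambda_R\ge0$ and occupancies $y_R$. Its *load* is $\sum_R\lambda_Ry_R$. Its *energy* at $g:V\to[0,1]$ is
$$\mathcal E(g)=\sum_R\lambda_R\,\mathbb E_R\big(g(\text{end})-g(\text{start})\big)^2 .$$
The *one-step system* of a vector $x'$ contains, for each $z$, the run that plays $z$ once, at rate $x'(z)$.

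A system is *good* if, for every $g:V\to[0,1]$ and every run with occupancy at most $x$,
$$\mathbb P\big(|g(\text{end})-g(\text{start})|\ge1/2\big)\le2\varepsilon^{-2}\mathcal E(g)+\theta/2.\tag{5}$$
Goodness is preserved by convex combinations and by adding shortcuts.

**Lemma 12.** *For all prices $\ell$ as above, there is a good system whose load $y$ satisfies $\langle\ell,y\rangle\le K$.*

*Proof.* **Step 1: scales.** Let $X(u,v)=\sum_ax(u,a)P(v|u,a)$. Join $u$ and $v$ by an undirected edge whenever $X(u,v)\ge n\varepsilon^{-2}$. Call two states *$0$-far* if they lie in different components. Let $d_0(u,a)$ be the probability that the next state is $0$-far from $u$. The level-$0$ shortcut is the empty run.

For $1\le j\le J$, apply Lemma 11 with $\beta=\varepsilon^2b_j$. This gives level-$j$ shortcuts with endpoint laws $\mu_u^j$, and a vector $d$. Put $d_j=\varepsilon^{-2}d$. Call $u,v$ *$j$-far* if the total variation distance between $\mu^j_u$ and $\mu^j_v$ exceeds $\varepsilon$.

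For $0\le j\le J$ and every run with occupancy $y$, we then have
$$\langle x,d_j\rangle\le b_j,\qquad\mathbb P(\text{start and end are }j\text{-far})\le\langle y,d_j\rangle.\tag{6}$$
For $j=0$ the second bound is a union bound. For $j\ge1$ it follows from Pinsker's and Markov's inequalities.

**Step 2: construction.** For $j\ge1$, call $(u,v)$ a *$j$-jump* if $u,v$ are $(j-1)$-far or $j$-far. Put $c_j=d_{j-1}+d_j$ and
$$\lambda_j(v)=\sum_ax(v,a)c_j(v,a)+\sum_{u:\,(u,v)\text{ is a }j\text{-jump}}X(u,v).\tag{7}$$
By (6) for one-step runs, $\sum_v\lambda_j(v)\le2\langle x,c_j\rangle\le6b_j$.

Take the one-step system of $x$. For every $j\ge1$ and $v$, add the level-$j$ and level-$(j-1)$ shortcuts from $v$, each at rate $\lambda_j(v)$. The total price is at most
$$1+\sum_{j=1}^J6b_j\cdot\frac32\cdot\frac{\log n}{\varepsilon^2b_j}=K.$$

**Step 3: energy.** Fix $g$. We may assume $\mathcal E(g)\le1$, since otherwise (5) is trivial. Let $g_0=g$, and for $j\ge1$ let $g_j(u)=\langle\mu^j_u,g\rangle$ and $\Delta_j=g_{j-1}-g_j$.

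If $u,v$ are not $j$-far, then $|g_j(u)-g_j(v)|\le\varepsilon$. For $j\ge1$ this is immediate. For $j=0$, the squared increments of $g$ along a simple path from $u$ to $v$ sum to at most $\varepsilon^2/n$, and Cauchy–Schwarz applies. So $\Delta_j$ changes by at most $2\varepsilon$ across any pair that is not a $j$-jump.

By Jensen's inequality, the two shortcuts added for $(j,v)$ have energy at least
$$\lambda_j(v)\big[(g_j(v)-g(v))^2+(g_{j-1}(v)-g(v))^2\big]\ge\lambda_j(v)\Delta_j(v)^2/2 .$$
With $U_j=\{v:|\Delta_j(v)|\ge\varepsilon\}$, it follows that
$$\sum_j\sum_{v\in U_j}\lambda_j(v)\le2\varepsilon^{-2}\mathcal E(g).\tag{8}$$

**Step 4: following a run.** Consider a run with occupancy at most $x$. We claim that
$$\mathbb P\big(|\Delta_j(\text{end})-\Delta_j(\text{start})|>10\varepsilon\big)\le\sum_{v\in U_j}\lambda_j(v).\tag{9}$$
Let $\sigma$ be the first time with $|\Delta_j(s_\sigma)|\ge3\varepsilon$. On the event in (9) we have $\sigma\le\tau$. Moreover, one of the following occurs, since otherwise the total change is at most $6\varepsilon+2\varepsilon+2\varepsilon$.

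- *$\sigma\ge1$ and $(s_{\sigma-1},s_\sigma)$ is a $j$-jump.* This jump lands in $U_j$. Its probability is at most the second term of (7), summed over $U_j$.
- *$(s_\sigma,s_t)$ is a $j$-jump for some $t\in(\sigma,\tau]$.* Condition on the history at $\sigma$, and apply (6) to the run from $\sigma$ until the first such $t$, or until $\tau$. All its actions are taken in $U_j$. Since $c_j\ge0$, the probability is at most the first term of (7), summed over $U_j$.

This proves (9). By (6), start and end are $J$-far with probability at most $b_J\le\theta/2$. Outside that event and the events in (9), the function $g=g_J+\sum_j\Delta_j$ changes by at most $(10J+1)\varepsilon<1/2$. Now (8) gives (5). ∎

**Lemma 13.** *There is a good system with load exactly $4Kx$ that contains the one-step system of $x$.*

*Proof.* Let $q\ge2$ be the number of pairs. We build a convex combination of good systems, starting from total weight zero. Given the current load $Y$, put
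$$\zeta(z)=\frac{Y(z)\log q}{Kx(z)},\qquad\Psi=\sum_ze^{\zeta(z)},\qquad\ell(z)=\frac{e^{\zeta(z)}}{\Psi x(z)} .$$
Add the system of Lemma 12 for these prices. Give it the largest weight $\eta$ that raises no $\zeta(z)$ by more than $1$ and keeps the total weight at most $1$.

Since $e^u\le1+2u$ on $[0,1]$, this multiplies $\Psi$ by at most $1+2\eta\log q$. Hence $\Psi\le q^3$ throughout, so $\zeta\le3\log q$ and $Y\le3Kx$. Every step but the last raises some $\zeta(z)$ by $1$, so the total weight reaches $1$ within $3q\log q+1$ steps. Finally add the one-step system of $4Kx-Y\ge x$. ∎

### B.5 Putting everything together

**The tour.** Take the system of Lemma 13, and let $\nu(u)>0$ be the total rate of shortcuts starting at $u$. The load satisfies (4), so $\nu(u)$ is also the total rate of ending at $u$.

Chain the shortcuts by choosing, at $u$, a shortcut $R$ from $u$ with probability $\lambda_R/\nu(u)$. The successive endpoints form a Markov chain with invariant measure $\nu$, so $o$ is recurrent. The *tour* starts at $o$ and stops when a shortcut first ends at $o$. In expectation it starts $\nu(u)/\nu(o)$ shortcuts from each $u$ in the class of $o$, and none elsewhere. Its occupancy is therefore at most $4Kx/\nu(o)$.

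**Its alarm probability.** Fix $k$ with $\Phi_{P,s}(x,k)\ge\theta$. Let $\kappa$ be $\nu(o)$ times the alarm probability of the tour. Set $g(o)=0$. For $u\ne o$, let $g(u)$ be the probability that the chain started at $u$ sets off an alarm by the time a shortcut first ends at $o$.

For a shortcut with start $u$, end $v$ and alarm indicator $\xi$, put $G=\xi+(1-\xi)g(v)$. Write $\mathsf I[\cdot]=\sum_R\lambda_R\mathbb E_R[\cdot]$. Given a start $u\ne o$, the mean of $G$ is $g(u)$. Also $u$ and $v$ have the same distribution under $\mathsf I$. Therefore
$$\kappa=\mathsf I[G-g(u)]=\mathsf I[G-g(v)]=\mathsf I[\xi(1-g(v))],\tag{10}$$
$$\mathsf I[(G-g(u))^2]=\mathsf I[G^2-g(u)^2]=\mathsf I[\xi(1-g(v)^2)]\le2\kappa .$$
Since $\mathsf I[(G-g(v))^2]\le\kappa$, we get $\mathcal E(g)\le6\kappa$.

Apply Lemma 10 to an optimal $f$ for $\Phi_{P,s}(x,k)$, treating an alarm as a move to a terminal state. Prefix the step $o\to s$. This gives a run from $o$ with occupancy at most $x$, which sets off an alarm with probability at least $\theta$ and stops right after doing so.

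By (5), this run ends in $\{g\ge1/2\}$ with probability at most $12\varepsilon^{-2}\kappa+\theta/2$. The probability that it ends in $\{g<1/2\}$ with an alarm is at most
$$2\sum_{z,v}x(z)k(z)P(v|z)(1-g(v))\le2\kappa,$$
by (10) and because the system contains the one-step system of $x$. Hence $\kappa\ge\theta\varepsilon^2/28$.

**Removing the resets.** The visits to $o$ split the tour into *laps*. Each lap is a run from $s$ in the original MDP, with $\star$ read as "stop". The law of a lap depends only on the shortcut $R$ that plays its first action. The expected number $e_R$ of laps opened by $R$ is $\lambda_Ry_R(o)/\nu(o)$ if $R$ starts in the class of $o$, and zero otherwise. Thus $\sum_Re_R\le4K/\nu(o)$.

The universal run picks $R$ with probability $\nu(o)e_R/(4K)$ and executes one lap opened by $R$. With the remaining probability it stops at once. It does not depend on $k$. Its occupancy is $\nu(o)/(4K)$ times that of the tour, hence at most $x$. Its alarm probability is $\nu(o)/(4K)$ times the expected number of laps with an alarm, hence at least
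$$\frac\kappa{4K}\ge\frac{\theta\varepsilon^2}{112K}\ge\frac c{\log^6(2S)} .$$
The construction solves $O(nJq\log q)$ entropy problems. ∎

## C Proof of the Upper Bound for RoC

We prove a slightly stronger form of Theorem 5(b). Allow an admissible $B$ to take the value $\infty$ on some models, and allow any $N\ge|\mathcal M|$. We show that for every $M\in\mathcal M$,
$$\mathbb P_M(\text{wrong output})\le\delta|\mathcal M|/N,\qquad\bar\tau(M)\le160\,mm'B(M).\tag{11}$$
A wrong output requires the likelihood ratio of some model to $M$ to reach $N/\delta$. Ville's inequality and a union bound give the first claim.

For the second, fix $M$ with $B(M)<\infty$ and let sampling continue after stopping. Put $\delta'=\delta/(2^{14}N^3)$. Call an epoch *decisive* if, on its own data, every $Q\in\mathrm{Alt}(M)$ has likelihood at most $\delta'$ times that of $M$.

### C.1 Progress in one epoch

**Lemma 14.** *Condition on the history before an epoch of a stage with $M\in\mathcal N_i$. Let $P$ be its median kernel and $\bar k=k_{1/2}^{M,P}$. Under $M$, either the epoch is decisive with probability at least $1/2$, or its alarm probability satisfies $\mathsf p(\bar k)\ge1/40$.*

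*Proof.* First execute the $m$ runs in $P$, without the cut. Fix $Q\in\mathrm{Alt}(M)$ and let $k_Q=k_{\alpha_\delta}^{P,Q}$. By Theorem 4, each run falls under one of three cases.

- It refutes $\mathcal N_i$. Then $\mathsf p(\bar k)\ge\rho$.
- It certifies $\pi^\star(M)$. Then $\mathsf p(k_Q)\ge\rho$.
- It certifies another policy. Then $\mathsf p(k_{\alpha_\delta}^{P,M})\ge\rho$. The map $\alpha\mapsto k_\alpha^{P,M}$ is concave and nonnegative on $(0,1)$, so $\bar k\ge k^{P,M}_{\alpha_\delta}/2$. By (1), $\mathsf p(\bar k)\ge\rho/2$.

Thus, at the end of the $m$ runs, $\mathbb E_P[\Pi(\bar k)\Pi(k_Q)]\le e^{-\rho m/2}$. Let $\Lambda_M,\Lambda_Q$ be the likelihood ratios of $M,Q$ to $P$. Hölder's inequality with three factors and Lemma 9(a) give
$$\mathbb E_P\big[(\Lambda_M^{1/2}\Lambda_Q^{\alpha_\delta})^{1/3}\big]\le e^{-\rho m/6}.$$
If $\Lambda_M>1/10$ and $\Lambda_Q>\delta'/10$, then $\Lambda_M^{1/2}\Lambda_Q^{\alpha_\delta}\ge cN^{-3/2}$, because $\delta^{\alpha_\delta}=1/e$. By the choice of $m$, this has probability at most $1/(20N)$. By Markov's inequality, the runs exceed the cut with probability at most $1/20$.

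Let $E$ be the event that the actual epoch is not decisive and has $\Lambda_M>1/10$, allowing $\Lambda_M=\infty$. A union bound over $Q$ gives $\mathbb P_P(E)\le1/10$. A change of measure gives $\mathbb P_M(\Lambda_M\le1/10)\le1/10$. So if the epoch is decisive with probability below $1/2$, then $\mathbb P_M(E)\ge2/5$. Lemma 9(b) for the pair $(M,P)$ now gives $4\mathsf p(\bar k)\ge(\sqrt{0.4}-\sqrt{0.1})^2=1/10$. ∎

### C.2 Progress in one stage

**Lemma 15.** *Given any past, a stage with $M\in\mathcal N_i$ has no decisive epoch with probability at most $1/64$.*

*Proof.* Consider one epoch, with weights $w$ and median $P$. Two balls of weight greater than $1/2$ intersect, so $h_z(M,P)\le2r_z(M)$. The open ball of radius $r_z(M)$ around $M$ has weight at most $1/2$. Hence, for every $z$, the set
$$W_z=\{Q\in\mathcal N_i:k_{1/2}^{M,Q}(z)\ge\bar k(z)/4\}$$
has weight at least $1/2$. Let $k'_Q(z)=\tfrac14\bar k(z)\mathbf 1\{Q\in W_z\}$, which is at most both $k^{M,Q}_{1/2}(z)$ and $\bar k(z)$. For the epoch executed in $M$, (1) gives
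$$\sum_Qw(Q)\,\mathsf p(k_{1/2}^{M,Q})\ge\sum_Qw(Q)\,\mathbb E\sum_tk'_Q(z_t)\Pi_t(\bar k)\ge\mathsf p(\bar k)/8 .$$

Let $Z$ be the sum, over $Q\in\mathcal N_i$, of the fourth roots of the likelihood ratios of $Q$ to $M$ on the stage's data. It starts at $|\mathcal N_i|\le N$ and is always at least $1$. By Lemma 9(a) and Cauchy–Schwarz, an epoch multiplies the term of $Q$ by a factor of mean at most $(1-\mathsf p(k^{M,Q}_{1/2}))^{1/2}$. So it multiplies $Z$ by a factor of mean at most $1-\mathsf p(\bar k)/16$.

By Lemma 14 and Cauchy–Schwarz, each epoch contracts the mean of $Z^{1/2}\mathbf 1\{\text{no decisive epoch yet in this stage}\}$ by a factor $(1-1/640)^{1/2}$. The probability in question is thus at most $N^{1/2}e^{-m'/1280}\le1/64$. ∎

### C.3 Putting everything together

Fix $Q\in\mathrm{Alt}(M)$. At the end of an epoch, let $\Lambda$ be its likelihood ratio to $M$ on all data, and let $j$ be the number of decisive epochs so far. Then $\Lambda^{1/2}(2\sqrt{\delta'})^{-j}$ is a supermartingale. Indeed, if the next epoch is decisive with probability $p$, its factor has mean at most $\sqrt{1-p}+p/2\le1$.

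By Ville's inequality, for $j\ge1$, RoC completes $j$ decisive epochs without stopping with probability at most
$$N\sqrt{N/\delta}\,(2\sqrt{\delta'})^j\le64^{-j}.$$

Let $i_M=\lceil\log_2B(M)\rceil$, and consider the $r$ stages starting at $i_M$. By Lemma 15, at least half of them lack a decisive epoch with probability at most $2^r64^{-r/2}=4^{-r}$. So RoC reaches stage $i_M+r$ with probability at most $4^{-r}+64^{-r/2}\le2\cdot4^{-r}$.

By admissibility, stage $i$ takes at most $20mm'2^i$ steps. Summing over the stages gives $\bar\tau(M)\le80mm'2^{i_M}$. This proves (11) and Theorem 5(b). Part (a) is Theorem 3 applied to the sublevel sets of $\bar\tau$. ∎

**Proof of Corollary 6.** Uniformly random actions with our stopping rule are $\delta$-PC with finite sample complexity. To see this, note that the models are communicating, so every $S$ steps have alarm probability bounded below for each $k_{1/2}^{M,Q}$ with $Q\ne M$. By Lemma 9(a), the fourth roots of the likelihood ratios then decay geometrically in mean. Hence $\Gamma_\delta(\mathcal M)<\infty$ by Theorem 3.

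The profile equal to $\Gamma_\delta(\mathcal N)$ on $\mathcal N$ and to $\Gamma_\delta(\mathcal M)$ elsewhere is admissible. Apply Theorems 1, 3 and 5(b), and use $\Gamma_\delta(\{M\})\le T_\delta(M)$. ∎

## D Infinite Classes

**Lemma 16.** *Suppose that for each $i\ge1$ a procedure of at most $H_i$ steps, started anywhere, has two properties. Under every $M\in\mathcal M$ it outputs a wrong policy with probability at most $\delta_i=\delta2^{-i-1}$. Under every $M\in\mathcal N$ it outputs some policy with probability at least $1/2$. Then $\mathrm{OPT}_\delta(\mathcal N)\le\sum_i2^{1-i}(H_i+i)$.*

*Proof.* Run the procedures in order until one gives an output. After the $i$th fails, play $i$ uniformly random actions. Keep Hoeffding confidence intervals for the kernel, valid at all times with probability $1-\delta/2$. Also stop if one policy is optimal for all kernels in these intervals.

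The error probability is at most $\delta$. If the algorithm never stopped, every pair would be played infinitely often, and the intervals would shrink to $M$. A unique optimal policy stays optimal near $M$, so the algorithm stops almost surely. Under $M\in\mathcal N$, procedure $i$ is reached with probability at most $2^{1-i}$. ∎

**Proof of Theorem 7.** The lower bound is Theorem 3. Assume $\Gamma<\infty$, and fix $i$ and $H$. From each cell pick one model, a second with a different optimal policy if there is one, and a member of $\mathcal N$ if there is one. Call the resulting class $\mathcal M^\circ$, and let $\mathcal N^\circ=\mathcal N\cap\mathcal M^\circ$. Passing to $(\mathcal M^\circ,\mathcal N^\circ)$ removes hybrids and constraints, so it does not increase $\Gamma$.

Run RoC on $\mathcal M^\circ$ for at most $H$ steps, with $N=3\cdot2^{i+4}H^d$, $B=\Gamma$ on $\mathcal N^\circ$ and $B=\infty$ elsewhere. By (11), it errs on $\mathcal M^\circ$ with probability at most $\delta_i/8$. On $\mathcal N^\circ$ it fails to stop with probability at most $1/6$, provided $H\ge C\rho^{-1}(i+d\log H)^2\Gamma$. Some integer
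$$H_i\le Ci^3d^2\rho^{-1}\log^2\!\big(dS(2+\Gamma)\big)\Gamma$$
satisfies this.

Within a cell, probabilities of $H$-step events differ by a factor of at most $e$. So on $\mathcal N$ the procedure fails to stop with probability at most $e/6<1/2$. An output that is wrong for $M$ is wrong for one of the first two representatives of its cell. So the error probability is at most $2e\delta_i/8\le\delta_i$. Apply Lemma 16. ∎

**Proof of Theorem 8.** *Lower bound.* Fix a $\delta$-PC algorithm with $\bar\tau(M)<\infty$. Until $z$ is played, $M$ is indistinguishable from an alternative that differs only in row $z$. So, from any start, $z$ is played with probability at least $1-2\delta\ge4/5$.

Restart the algorithm each time it stops. A given state is then reached in expected time at most $\frac54\bar\tau(M)$. All pairs are played in expected time at most $C\log(2SA)\bar\tau(M)$, which bounds $\mathrm{Cov}(M)$.

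Next, follow one execution by a return to its initial state. The occupancy is a multiple of an element of $\Omega(M)$, has mass at most $\frac94\bar\tau(M)$, and satisfies (i). Hence $\frac94\bar\tau(M)\ge T(M)\,\mathrm{kl}(\delta,1-\delta)\ge T(M)L_\delta/2$.

*Upper bound.* We use two published facts about laws $p,q$ on $S$ points.

- If $\hat q$ is the empirical law of $b$ independent samples from $q$, then $\mathbb E\exp\big(\frac b2\mathrm{KL}(\hat q\|q)\big)\le2^{S-1}$ [17].
- If $p\le Lq$, then $\mathrm{KL}(p\|q)\le(2+\log L)\|\sqrt p-\sqrt q\|_2^2$ [18].

Assume $T(M)<\infty$, and let $\omega$ attain it. For the $i$th procedure of Lemma 16, put
$$u=2\log(1/\delta_i)+2S^2A,\qquad n=9u\log(eL)T(M),\qquad b(z)=\lceil n\omega(z)\rceil .$$
Let $y_s$ be the occupancy of an optimal covering run from $s$. Then $x_s=y_s+n\omega\in\mathcal X(M,s)$.

Fix $z$ with $b(z)\ge1$, and let $k=\mathbf 1_z/b(z)$. Follow the covering run until it plays $z$, and then the stationary policy of $\omega$ until an alarm. This takes $b(z)-1\le n\omega(z)$ returns to $z$ on average, each with occupancy at most $\omega/\omega(z)$. Hence $\Phi_{M,s}(x_s,k)=1$.

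Execute $m=\lceil\rho^{-1}\log(30SA)\rceil$ consecutive universal runs for the vectors $x_s$. If $z$ is played fewer than $b(z)$ times, then $\Pi(k)\ge1/e$. Under $M$ this has probability at most $e(1-\rho)^m$. Cut the procedure after $H_i=\lceil10m(n+\mathrm{Cov}(M))\rceil$ steps. Under $M$, it collects $b(z)$ samples of every $z$ with probability at least $4/5$.

Let $\hat P(\cdot|z)$ be the empirical law of the first $b(z)$ samples, and define
$$\mathrm{dist}(P,Q)^2=\sum_zb(z)\big\|\sqrt{P(\cdot|z)}-\sqrt{Q(\cdot|z)}\big\|_2^2 .$$
Output $\pi^\star(M)$ if all samples were collected and $\mathrm{dist}(\hat P,M)^2\le u$.

For the analysis, draw the samples of each pair in advance, so that $\hat P$ is always defined. The first fact, with $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$, gives $\mathbb P_Q(\mathrm{dist}(\hat P,Q)^2>u)\le\delta_i$ for every $Q$. The second gives $\mathrm{dist}(M,Q)^2\ge n/(2\log(eL)T(M))>4u$ for every $Q\in\mathrm{Alt}(M)$. By the triangle inequality, the error probability is at most $\delta_i$. Under $M$ there is an output with probability at least $4/5-\delta_i\ge1/2$. Lemma 16 completes the proof. ∎
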